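# A Distribution-Free Theory of Marginal $R^2$: Minimax Rates and Inference in Generalized Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Explained variation in generalized linear mixed models (GLMMs) is reported either on the latent scale, through the variance of the random effects, or on the marginal scale, through the moments of the response. Both are usually computed under normality. We determine how well each can be learned when the random-effects distribution is unknown. For logistic and Poisson random-intercept models with $M$ clusters of bounded size, the minimax risk for the Nakagawa–Schielzeth $R^2$ is $\exp\{-(c+o(1))(\log\log M)^2/\sigma^2\}$, with $c=2$ and $c=1/2$ respectively. This holds even if the density is known to lie within one per cent of a given normal density with variance $\sigma^2$. We also obtain the rate for growing clusters: a nearly parametric rate first becomes possible at cluster size about $\exp(\sigma\sqrt{\log M})$. In contrast, the marginal quasi-$R^2$ can be estimated at a nearly parametric rate without normality, under stated design conditions. For the logistic model we give intervals with finite-sample coverage under every random-effects distribution. One geometric rule explains the contrast. In the logistic model with bounded clusters, a moment of the random effect is estimable at a polynomial rate exactly when it is the mean of a function analytic in the success probability on the closed unit interval. The best exponent is half a harmonic measure.

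**Keywords:** coefficient of determination; variance components; random-effects misspecification; minimax risk; harmonic measure

## 1 Introduction

The most familiar $R^2$ for GLMMs divides the variance of the fixed-effect predictor by a sum of latent-scale variances (Nakagawa & Schielzeth, 2013; Nakagawa et al., 2017). Intraclass correlations and latent heritabilities use the same variance components (de Villemereuil et al., 2016). Qin et al. (2026) recently proposed a different construction, which integrates out the random effects and measures explained variation in the information metric of the marginal mean. They motivate their quasi-$R^2$ geometrically and develop inference under normal random effects. They also suggest that only the marginal moment structure should matter for that inference. Under the logit link, however, this structure depends on the whole random-effects distribution. This raises a basic question: which measures of explained variation are determined by the data, and which by the normality assumption?

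Earlier work leaves three gaps. First, the robustness literature mostly examines particular estimators under particular alternatives (Neuhaus et al., 1992; Heagerty & Kurland, 2001; Litière et al., 2008). McCulloch and Neuhaus (2011) judge variance estimates to be fairly robust, while noting that the evidence is limited. Such studies do not say what the best estimator could achieve. Second, Escanciano (2020), building on van der Vaart (1991), shows that distribution functions and quantiles of latent heterogeneity have infinite efficiency bounds. His continuity criterion does not decide the case of a variance, and an infinite bound does not give a rate. Third, minimax theory for binomial mixtures concerns the mixing law on the probability scale, without covariates (Tian et al., 2017; Vinayak et al., 2019; Lee & Kennedy, 2026). The related panel literature bounds average effects or lets the panel lengthen (Davezies et al., 2021; Beyhum et al., 2026). There the heterogeneity may depend on the covariates, whereas a GLMM pools one distribution across all covariate values.

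We answer the question for the logistic and Poisson random-intercept models. Theorem 1 shows that the quasi-$R^2$ survives the loss of normality. Theorem 2 gives the minimax rate of the latent $R^2$, including the leading constant in the exponent, for both bounded and growing clusters. With bounded clusters this rate is slower than every power of $M$. Theorem 3 gives the exact polynomial exponent for every continuous linear functional of the random-effects distribution in the logistic model. One consequence is that the information geometry cannot assign a separate share of variation to the random effects at any polynomial rate.

Several tools are borrowed. Moment matching and polynomial approximation for functionals come from Lepski et al. (1999) and Wu and Yang (2016). Duality between estimation and two-point testing follows Donoho and Liu (1991) and Polyanskiy and Wu (2019), the latter also using complex analysis. Harmonic measure is the standard gauge for the stability of analytic continuation (Trefethen, 2020), and our converse uses the telescoping argument of Bernstein and Walsh. Our confidence set combines conditional likelihood (Andersen, 1970) with localization in the style of Ignatiadis and Wager (2022).

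Sections 2 and 3 describe the model, its geometry and the estimands. Section 4 states the theorems, Section 5 applies them, and Section 6 discusses their scope. All proofs are in Appendix A.

## 2 The Marginalized Model

### 2.1 An Unknown Random-Effects Distribution

Cluster $j=1,\dots,M$ has $n_j\ge2$ responses $y_{ji}$ with fixed covariates $x_{ji}\in\mathbb R^p$. Put $n=\sum_j n_j$ and $\eta_{ji}=x_{ji}^T\beta$. The random intercepts $u_j$ are independent with unknown law $G$, whose mean is the model intercept. Given $u_j$, the responses in cluster $j$ are independent, with
$$
y_{ji}\sim\text{Bernoulli}\{H(\eta_{ji}+u_j)\}\qquad\text{or}\qquad y_{ji}\sim\text{Poisson}(e^{\eta_{ji}+u_j}),
$$
where $H(v)=1/(1+e^{-v})$. The marginal mean $m_G(\eta)$ is $\int H(\eta+u)\,dG(u)$ or $e^\eta\int e^u\,dG(u)$, respectively.

### 2.2 The Geometry of the Logistic Marginal Mean

Suppose that the predictors $\eta_{ji}$ range over a window $[-a,a]$. Any other midpoint can be removed by translating $u$. Set $\xi=\tanh(u/2)=2H(u)-1$, $s=\tanh(\eta/2)$ and $\kappa=\tanh(a/2)$. Then
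$$
H(\eta+u)=\frac{(1+s)(1+\xi)}{2(1+s\xi)}. \tag{1}
$$
The random effect lies in $[-1,1]$, and the poles of (1) sweep out
$$
E=\{z\in\mathbb R:|z|\ge1/\kappa\}\cup\{\infty\}.
$$
Let $\omega$ be the continuous function on the Riemann sphere that equals $0$ on $[-1,1]$, equals $1$ on $E$, and is harmonic elsewhere. The region between these two sets is conformally an annulus. Hence, for $0<\theta<1$, the set $\Omega_\theta=\{\omega<\theta\}$ is a bounded domain containing $[-1,1]$, enclosed by an analytic Jordan curve.

**Proposition 1 (Stability).** Let $0<\theta'<\theta<1$. There is a constant $C$ such that, for all laws $G,G'$ and all $\varphi$ holomorphic near $\overline{\Omega}_\theta$,
$$
\Big|\int\varphi(\xi)\,d(G'-G)\Big|\le C\,\Big(\sup_{|\eta|\le a}|m_{G'}(\eta)-m_G(\eta)|\Big)^{\theta'}\max_{\partial\Omega_\theta}|\varphi|.
$$

## 3 Population Estimands and Empirical Estimators

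### 3.1 Two Scales for Explained Variation

**Marginal scale.** Let $V(m)=m(1-m)$ in the logistic model and $V(m)=m$ in the Poisson model. Put $w_{ji}=m_G'(\eta_{ji})^2/V(m_G(\eta_{ji}))$. The estimand of Qin et al. (2026), written for a general $G$, is
$$
\rho^2(\beta,G)=\frac{\mathcal F}{\mathcal F+\mathcal N},\qquad
\mathcal F=\min_{c}\frac1n\sum_{j,i}w_{ji}(\eta_{ji}-c)^2,\qquad
\mathcal N=\frac1n\sum_{j,i}\frac{\operatorname{Var}(y_{ji})}{V(m_G(\eta_{ji}))}.
$$
For Bernoulli responses, $\mathcal N=1$.

**Latent scale.** Let $v_f=n^{-1}\sum_{j,i}(\eta_{ji}-\bar\eta)^2$ and $\tau^2=\operatorname{Var}_G(u)$. The Nakagawa–Schielzeth marginal $R^2$ and the intraclass correlation are
$$
R^2_{\rm lat}=\frac{v_f}{v_f+\tau^2+v_e},\qquad \mathrm{ICC}=\frac{\tau^2}{\tau^2+v_e}.
$$
Here $v_e=\pi^2/3$ in the logistic model. In the Poisson model, $v_e=\log(1+1/\bar m)$, where $\bar m=n^{-1}\sum_{j,i}\mathrm E\,y_{ji}$.

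### 3.2 A Two-Step Confidence Set

Write $\langle g\rangle=M^{-1}\sum_jn_j^{-1}\sum_ig_{ji}$ for the average that gives clusters equal weight. Throughout, $\|x_{ji}\|\le1$ and $\|\beta\|\le K$.

**Step 1 (Slopes).** With $x_{jii'}=x_{ji}-x_{ji'}$, define
$$
U(b)=\frac1M\sum_j\frac1{n_j(n_j-1)}\sum_{i\ne i'}\mathbf 1\{y_{ji}+y_{ji'}=1\}\{y_{ji}-H(x_{jii'}^Tb)\}\,x_{jii'}.
$$
In both families, $\mathrm P(y_{ji}=1\mid y_{ji}+y_{ji'}=1,u_j)=H(x_{jii'}^T\beta)$. Thus $\mathrm E\,U(\beta)=0$ for every $G$. Let $\hat\beta$ minimize $\|U(b)\|_\infty$ over $\|b\|\le K$.

**Step 2 (Marginal mean).** In the logistic model, define
$$
W(b,G')=\sup_{I}\big|\big\langle\mathbf 1\{x^Tb\in I\}\{y-m_{G'}(x^Tb)\}\big\rangle\big|,
$$
where $I$ ranges over intervals. Put $e_\alpha=[8M^{-1}\log\{2(p+n^2)/\alpha\}]^{1/2}$ and
$$
\mathcal C_\alpha=\{(b,G'):\|b\|\le K,\ \|U(b)\|_\infty\le e_\alpha,\ W(b,G')\le e_\alpha\}.
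$$
For each $b$, the constraints on $G'$ are linear. Let $\mathrm{CI}_\alpha$ be the smallest closed interval containing $\rho^2(\mathcal C_\alpha)$. Let $\hat G$ be the second component of any member of $\mathcal C_{1/M}$, and an arbitrary law if that set is empty.

## 4 Asymptotic Theory

### 4.1 Regularity Conditions

Write $L=\log M$. The dimension $p$ and the positive constants $K,a,q$ are fixed.

**(R1) Bounded design.** We have $\|x_{ji}\|\le1$ and $\|\beta\|\le K$. For some $d=d_M\le M$, the cluster sizes satisfy $\max(2,d/K)\le n_j\le d$.

**(R2) Within-cluster variation and signal.** With $\bar x_j$ the cluster mean, $\langle(x_{ji}-\bar x_j)(x_{ji}-\bar x_j)^T\rangle\succeq K^{-1}I_p$. Also $v_f\ge1/K$.

**(R3) A filled window.** All $\eta_{ji}$ lie in $[-a,a]$. Every subinterval $I$ of length $|I|\ge L^{-3}$ satisfies $\langle\mathbf 1\{\eta\in I\}\rangle\ge|I|^q/K$.

For example, take $\beta\neq0$ and draw the covariates independently and uniformly from a centred box. After scaling, (R2) and (R3) hold with probability tending to one, with $q=p$. This is the covariate design simulated by Qin et al. (2026).

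Fix $G_0=N(u_0,\sigma^2)$ and $0<\delta\le1/2$. We use three classes of laws:
$$
\begin{aligned}
\mathcal G_{\rm all}&=\{G:G([-K,K])\ge1/K\},\\
\mathcal G_{\rm tail}&=\{G\in\mathcal G_{\rm all}:G(|u|>t)\le Ke^{Kt-t^2/(2\sigma^2)}\text{ for all }t>0\},\\
\mathcal G_{\rm near}&=\{G\ll G_0:|dG/dG_0-1|\le\delta\}.
\end{aligned}
$$
We take $K$ large enough that $\mathcal G_{\rm near}\subset\mathcal G_{\rm tail}$. The minimax risk for an estimand $T$ is
$$
\mathcal R_M(T,\mathcal G)=\inf_{\hat T}\ \sup_{\beta,\;G\in\mathcal G}\mathrm E|\hat T-T|.
$$
Here $\beta$ ranges over the values satisfying the conditions in force, and this set is assumed nonempty. All our lower bounds hold even when $\beta$ is known.

### 4.2 The Marginal Scale

**Theorem 1 (Inference for the quasi-$R^2$).**

(a) In the logistic model, $\mathrm P(\rho^2\in\mathrm{CI}_\alpha)\ge1-\alpha$ for every $M$, every design and every $G$.

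(b) In the logistic model, assume (R1)–(R3), $G\in\mathcal G_{\rm all}$ and $\alpha\ge1/M$. With probability at least $1-C/M$, every point of $\mathrm{CI}_\alpha$ is within $CM^{-1/2}L^{2q+5/2}$ of $\rho^2$.

(c) In the Poisson model, assume (R1) and (R2). A moment estimator of $\rho^2$ has risk $O(\sqrt{L/M})$, uniformly over $G\in\mathcal G_{\rm all}$ with $\int e^{4u}dG\le K$.

### 4.3 The Latent Scale

Define
$$
t_M=\begin{cases}\log\{(d+\log M)\log M\}&\text{in the logistic model},\\ \log(d\log M)&\text{in the Poisson model}.\end{cases}
$$

**Theorem 2 (Minimax rate for the latent $R^2$).** Assume (R1) and (R2), and in the logistic model also (R3). Let $T$ be $R^2_{\rm lat}$, the ICC, $\tau^2$ or the intercept $\int u\,dG$. If $\mathcal G_{\rm near}\subset\mathcal G\subset\mathcal G_{\rm tail}$, then as $M\to\infty$,
$$
\mathcal R_M(T,\mathcal G)=\exp\left[-\{1+o(1)\}\min\left\{\frac{\log M}{2},\ \frac{t_M^2}{2\sigma^2}\right\}\right].
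$$
The lower bound uses only (R1) and $v_f\ge1/K$.

The second term corresponds to the normal tail probability beyond $t_M$. For bounded clusters, $t_M$ is about $2\log\log M$ in the logistic model and $\log\log M$ in the Poisson model. The risk is $M^{-1/2+o(1)}$ if and only if
$$
\liminf_{M\to\infty}\frac{\log d}{\sqrt{\log M}}\ge\sigma .
$$

**Corollary 1 (Undetectable failure of normal-theory intervals).** Assume (R1), $v_f\ge1/K$ and $\log d=o(\sqrt L)$. There are laws $G_M\in\mathcal G_{\rm near}$ with two properties:

1. The distributions of the entire data set under $G_M$ and $G_0$ are within $1/M$ in total variation.
2. The corresponding values of $R^2_{\rm lat}$ differ by at least $M^{-o(1)}$.

Consider any interval that, under $G_0$, lies within $M^{-c}$ of the true value with probability tending to one, for some $c>0$. Its coverage under $G_M$ tends to zero. Every test of normality has power against $G_M$ at most its size plus $1/M$.

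Random slopes move even a fixed effect to the latent side.

**Proposition 2 (Random slopes).** In either family, add $u_j'z_{ji}$ to the predictor, with known $|z_{ji}|\le1$. Let $G$ be the law of $(u_j,u_j')$, and define $\mathcal G_{\rm near}$ around a nondegenerate bivariate normal law. Under (R1), the minimax risk over $\mathcal G_{\rm near}$ for the fixed slope $\mathrm E\,u_j'$ is at least $\exp(-Ct_M^2)$.

### 4.4 General Moments of the Random Effect

For a continuous $f:\mathbb R\to\mathbb R$, define
$$
\gamma(f)=\sup\{\theta\in(0,1):\ \xi\mapsto f(2\operatorname{artanh}\xi)\text{ extends holomorphically to }\Omega_\theta\},
$$
with $\gamma(f)=0$ if there is no such $\theta$.

**Theorem 3 (The exact exponent).** In the logistic model, assume (R1)–(R3) with $d$ bounded. Let $f$ be continuous and nonconstant. Let $\mathcal G_{\rm near}\subset\mathcal G\subset\mathcal G_{\rm all}$, with $\sup_{G\in\mathcal G}\int|f|\,dG<\infty$. Then
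$$
\liminf_{M\to\infty}\frac{-\log\mathcal R_M(\int f\,dG,\ \mathcal G)}{\log M}=\frac{\gamma(f)}2 .
$$
When $\gamma(f)>0$, the estimator $\int f\,d\hat G$ attains this exponent. In particular, a polynomial rate is possible if and only if $f$, as a function of the success probability $H(u)$, is analytic on the closed interval $[0,1]$.

The same $\hat G$ serves for every $f$. Knowing $G$ to within a factor $1\pm\delta$ does not improve any exponent.

## 5 Examples

The following examples use the setting of Theorem 3.

### 5.1 A Pythagorean Share for the Random Effects

Fix $|\eta|\le a$, and put $\mu=H(\eta+u)$ and $m=m_G(\eta)$. A continuous convex function $\varphi$ on $[0,1]$ generates the Bregman decomposition
$$
\mathrm E\varphi(y)-\varphi(m)=\underbrace{\mathrm E\varphi(y)-\mathrm E\varphi(\mu)}_{\text{residual}}+\underbrace{\mathrm E\varphi(\mu)-\varphi(m)}_{\text{random effect}} .
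$$
By Lemma A.2, $\varphi(m)$ is estimable at rate $M^{-1/2+o(1)}$. By (1), $\mu$ is a Möbius function of $\xi$. Theorem 3 therefore shows that the random-effect share is estimable at a polynomial rate exactly when $\varphi$ is analytic on $[0,1]$.

The Euclidean choice $\varphi(\mu)=\mu^2$ has $\gamma=1$, so the response-scale variance component has a nearly parametric rate. The information metric requires $\varphi''(\mu)=1/\{\mu(1-\mu)\}$, which gives the negative entropy and $\gamma=0$. Qin et al. (2026) chose not to give the random effects a separate share. Without normality, that share cannot be estimated at a polynomial rate in the information geometry.

### 5.2 Prediction outside the Window

For $\eta_*>a$, the marginal mean $m_G(\eta_*)$ corresponds to $f(u)=H(\eta_*+u)$. Its only pole is at $\xi=-\coth(\eta_*/2)$. The Schwarz–Christoffel map of a half-plane onto a rectangle shows that, for $1\le x\le1/\kappa$, $\omega(\pm x)$ is proportional to $\int_1^x\{(z^2-1)(1-\kappa^2z^2)\}^{-1/2}dz$. Substituting $z=\coth(v/2)$ gives
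$$
\gamma=\frac{\int_{\eta_*}^\infty(\cosh v-\cosh a)^{-1/2}\,dv}{\int_{a}^\infty(\cosh v-\cosh a)^{-1/2}\,dv}.
$$
This decreases from $1$ at the edge of the window to $0$ at infinity. The quasi-$R^2$ uses the marginal mean only inside the window, whereas the latent variance depends on its behaviour at infinity.

## 6 Discussion

Marginalization changes what the data can determine. The latent $R^2$ remains consistently estimable without normality, but with small clusters its polynomial rate comes entirely from the assumed shape of the random-effects distribution. No diagnostic can confirm that shape to the accuracy needed. The marginal quasi-$R^2$ does not have this weakness in the random-intercept designs studied here, which is a statistical reason to prefer it. Its distribution-free estimator must estimate the marginal mean, however. Our results do not justify the normal-theory plug-in estimator under misspecification.

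For study planning, Theorem 2 shows that extra clusters contribute only through $\log M$ until the clusters are large enough. A study aimed at latent variance components should therefore invest in cluster size. A study with small clusters should report marginal or response-scale summaries.

The results have limits. The upper bounds require every covariate to vary within clusters. The logistic upper bounds for small clusters also require a filled window, which excludes designs with a few categorical levels. The coverage guarantee and the lower bounds need neither condition. The intervals are conservative, we have not optimized the logarithmic factor in Theorem 1, and we report no simulations. The probit link and matching upper bounds for random slopes remain open.

## Appendix A. Derivation

### Notation and Standard Results

Put $\epsilon_M=\sqrt{L/M}$. The constants $c,C>0$ depend only on fixed quantities and may change between lines. We take $M$ large, except in Theorem 1(a). Besides Hoeffding's inequality and the maximum principle, we use three classical facts.

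* **Le Cam's inequality.** If two data distributions are within $1/2$ in total variation and their estimands differ by $\Delta$, then the minimax risk is at least $\Delta/4$.
* **Bernstein's theorem.** If $g$ is holomorphic and bounded by $B$ on a fixed complex neighbourhood of a compact interval, then its degree-$k$ Chebyshev truncation $P$ satisfies $|g-P|+|g'-P'|\le CBe^{-ck}$ on the interval.
* **Markov's inequality.** A polynomial of degree $k$ satisfies $\max|P'|\le(k^2/a)\max|P|$ on $[-a,a]$.

### Proposition 1

**Proof.** The function $S(z)=\int(z-\xi)^{-1}d(G'-G)$ is holomorphic off $[-1,1]$ and vanishes at infinity. We have
$$
\frac1{-1/s-\xi}=-s+\frac{s^2\xi}{1+s\xi},\qquad 2H(\eta+u)-1=s+\frac{(1-s^2)\xi}{1+s\xi}.
$$
Since $G'-G$ has total mass zero,
$$
S(-1/s)=\frac{2s^2}{1-s^2}\{m_{G'}(\eta)-m_G(\eta)\}.
$$
Thus $|S|\le C\Delta$ on $E$, where $\Delta\le1$ is the supremum in the statement.

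Choose $\theta_0>0$ with $(\theta-\theta_0)/(1-\theta_0)=\theta'$. On $\partial\Omega_{\theta_0}$ we have $|S|\le C$. Apply the maximum principle to $\log|S|$ on $\{\theta_0<\omega<1\}$. It gives $|S|\le C\Delta^{\theta'}$ on $\partial\Omega_\theta$. The claim follows from Cauchy's formula,
$$
\int\varphi\,d(G'-G)=\frac1{2\pi i}\oint_{\partial\Omega_\theta}\varphi(z)S(z)\,dz.\qquad\blacksquare
$$

### Lemma A.1 (Slopes)

Assume (R1), (R2) and $G\in\mathcal G_{\rm all}$, in either family. With probability at least $1-C/M$, every $b$ with $\|b\|\le K$ and $\|U(b)\|_\infty\le e_{1/M}$ satisfies $\|b-\beta\|\le C\epsilon_M$. Moreover, $\mathrm E\|\hat\beta-\beta\|^2\le C\epsilon_M^2$.

**Proof.** Each coordinate of each cluster's contribution to $U(\beta)$ is centred and lies in $[-2,2]$. By Hoeffding's inequality, $\|U(\beta)\|_\infty\le e_{1/M}$ with probability at least $1-1/M$. Since $n\le M^2$, we have $e_{1/M}\le C\epsilon_M$.

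Let
$$
J=\frac1M\sum_j\frac1{n_j(n_j-1)}\sum_{i\neq i'}\mathbf 1\{y_{ji}+y_{ji'}=1\}x_{jii'}x_{jii'}^T .
$$
Each indicator has mean at least $c$, because $G\in\mathcal G_{\rm all}$. Condition (R2) then gives $\mathrm EJ\succeq cI_p$. Applying Hoeffding's inequality entrywise, $J\succeq cI_p/2$ with probability at least $1-C/M$. On this event,
$$
(b-\beta)^T\{U(\beta)-U(b)\}\ge H'(2K)\,(b-\beta)^TJ(b-\beta)\ge c\|b-\beta\|^2 .
$$
This proves the first claim. The second follows because $\|U(\hat\beta)\|_\infty\le\|U(\beta)\|_\infty$ and $\|\hat\beta-\beta\|\le2K$. $\blacksquare$

### Lemma A.2 (The marginal mean and its derivative)

In the logistic model, assume (R1)–(R3) and $G\in\mathcal G_{\rm all}$. With probability at least $1-C/M$, the set $\mathcal C_{1/M}$ is nonempty and each of its members $(b,G')$ satisfies
$$
\sup_{[-a,a]}\big(|m_{G'}-m_G|+|m'_{G'}-m'_G|\big)\le C\epsilon_ML^{2q+2}.
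$$

**Proof.** Nonemptiness follows from the coverage calculation in the proof of Theorem 1(a), which does not use this lemma.

Half-spaces have VC dimension $p+1$, so the slabs $\{x^Tb\in I\}$ select at most $(n+1)^{2p+2}$ subsets of the design. By Hoeffding's inequality and a union bound, with probability at least $1-C/M$,
$$
\sup_{b,I}|\langle\mathbf 1\{x^Tb\in I\}\{y-m_G(\eta)\}\rangle|\le C\epsilon_M .
$$
Work on this event and that of Lemma A.1. Take $(b,G')\in\mathcal C_{1/M}$ and put $g=m_{G'}-m_G$. Since $m_{G'}$ is $1/4$-Lipschitz and $\|b-\beta\|\le C\epsilon_M$, subtraction gives
$$
\sup_I|\langle\mathbf 1\{x^Tb\in I\}g(\eta)\rangle|\le C\epsilon_M. \tag{2}
$$

The function $g$ is holomorphic and bounded by $2$ on $|\operatorname{Im}z|\le\pi/2$. By Bernstein's theorem, there is a real polynomial $P$ of degree at most $k=\lceil CL\rceil$ with $|g-P|+|g'-P'|\le1/M$ on $[-a,a]$. Let $|P|$ attain its maximum $A$ over this interval at $\eta_*$. By Markov's inequality, $P$ keeps its sign and $|P|\ge A/2$ at all points of the window within $a/(2k^2)$ of $\eta_*$.

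Apply (2) with $I$ the interval of radius $a/(3k^2)$ around $\eta_*$. Because $\epsilon_M=o(k^{-2})$, every selected observation has $|\eta_{ji}-\eta_*|\le a/(2k^2)$. For the same reason, every observation with $|\eta_{ji}-\eta_*|\le a/(4k^2)$ is selected. By (R3), the selected weight is at least $ck^{-2q}$. Hence $A\le C\epsilon_Mk^{2q}$, and Markov's inequality gives $|P'|\le C\epsilon_Mk^{2q+2}$. $\blacksquare$

### Theorem 1

**Proof of (a).** At the true parameter, $W$ is the maximum of at most $n^2$ absolute averages of independent centred cluster terms in $[-1,1]$. The $p$ coordinates of $U$ are such averages with terms in $[-2,2]$. Each exceeds $e_\alpha$ in absolute value with probability at most $2e^{-Me_\alpha^2/8}=\alpha/(p+n^2)$. Therefore $(\beta,G)\in\mathcal C_\alpha$ with probability at least $1-\alpha$.

**Proof of (b).** We have $\mathcal C_\alpha\subset\mathcal C_{1/M}$. On $[-K,K]$, $m_G$ is bounded away from $0$ and $1$. The functions $m_{G'}$ and $m'_{G'}$ are Lipschitz, uniformly in $G'$. Lemmas A.1 and A.2 thus show that the weights $w_{ji}$ at $(b,G')$ and at $(\beta,G)$ differ by at most $C\epsilon_ML^{2q+2}$. The minimum defining $\mathcal F$ may be restricted to $|c|\le K$. The same bound therefore holds for $\mathcal F$, and for $\rho^2=\mathcal F/(1+\mathcal F)$.

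**Proof of (c).** Put $\lambda_r=\int e^{ru}dG$. Then $w_{ji}=\lambda_1e^{\eta_{ji}}$ and $\mathcal N=1+\bar m(\lambda_2/\lambda_1^2-1)$. So $\rho^2$ is a Lipschitz function of $(\beta,\lambda_1,\lambda_2)$ on the compact set defined by $\|\beta\|\le K$, $\lambda_1\ge c$ and $\lambda_1^2\le\lambda_2\le C$.

The averages $\langle ye^{-\eta}\rangle$ and $\langle y(y-1)e^{-2\eta}\rangle$ are unbiased for $\lambda_1$ and $\lambda_2$, with variance $O(1/M)$. By Lemma A.1 and the Cauchy–Schwarz inequality, replacing $\beta$ by $\hat\beta$ adds expected error $O(\epsilon_M)$. Project the estimates onto the compact set and substitute them into $\rho^2$. $\blacksquare$

### Lemma A.3 (A perturbation with vanishing exponential moments)

Let $k\ge2$, $N=k+1$ and $z_0\in\mathbb R$. There is a signed measure $\nu$, supported in $[z_0-2\log N-2,\ z_0]$ and with density bounded by $2N^3$, such that
$$
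\int e^{ru}d\nu=0\quad(r=0,\dots,k-1),\qquad
\Big|\int u\,d\nu\Big|\ge e^{-2},\qquad\Big|\int(u-u_0)^2d\nu\Big|\ge e^{-2}.
$$

**Proof.** For $l=1,\dots,N$, let $c_l=(N!)^2/\prod_{r\ne l}(l^2-r^2)$, where $r$ runs over $1,\dots,N$. These are scaled divided-difference weights at the nodes $l^2$. Thus $\sum_lc_ll^{2r}=0$ for $0\le r<k$, and
$$
|c_l|=\frac{2l^2(N!)^2}{(N-l)!\,(N+l)!}\le2l^2,\qquad
\sum_l\frac{c_l}{l^2+s}=(-1)^{N-1}\prod_{l}\Big(1+\frac s{l^2}\Big)^{-1}. \tag{3}
$$
Put $A=\sum_lc_l\log l^2$. Since $\log x=\int_0^\infty\{(1+s)^{-1}-(x+s)^{-1}\}ds$,
$$
|A|=\int_0^\infty\prod_l(1+s/l^2)^{-1}ds\ge e^{-\pi^2/6}\ge e^{-2}.
$$

Let $\nu_z$ have density $\sum_lc_l\mathbf 1\{0\le u-z-\log l^2\le1\}$. It annihilates $e^{ru}$ for $0\le r<k$, and $\int u\,d\nu_z=A$. The function $z\mapsto\int(u-u_0)^2d\nu_z$ is affine with slope $2A$. Its absolute value is therefore at least $|A|$ at one of the two points $z_0-2\log N-1$ and $z_0-2\log N-2$. Take $\nu=\nu_z$ at that point. $\blacksquare$

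### Theorem 2, Lower Bound, and Corollary 1

**Proof.** Fix an admissible $\beta$ and let $k=\lceil2L\rceil$. Set
$$
r=e^{-K}\min\{1/2,\ k/(3d)\}\quad\text{(logistic)},\qquad r=e^{-K}k/(3d)\quad\text{(Poisson)}.
$$
Take $\nu$ from Lemma A.3 with $z_0=\log r-2$. In both families its support lies in $[-t_M-C,\ t_M+C]$. Since $\log N\le t_M+C$, we can choose
$$
\varepsilon\ge\exp\{-t_M^2/(2\sigma^2)-Ct_M\}
$$
such that $G_\pm=G_0\pm\varepsilon\nu$ belong to $\mathcal G_{\rm near}$.

**Separation.** The variance under $G_\pm$ equals
$$
\sigma^2\pm\varepsilon\int(u-u_0)^2d\nu-\varepsilon^2\Big(\int u\,d\nu\Big)^2 .
$$
The two variances therefore differ by at least $2e^{-2}\varepsilon$, as do the two intercepts. The quantities $v_f$ and $v_e$ are unchanged, because $\beta$ is fixed and $\int e^ud\nu=0$. Hence each estimand in the theorem differs by at least $c\varepsilon$.

**Indistinguishability.** Let $P(y\mid\lambda)$ be the conditional probability of a cluster's response vector $y$ when $e^u=\lambda$. It is holomorphic in $\lambda$ near the disc $|\lambda|\le r$. On the boundary of the disc, the logistic model gives
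$$
\sum_y|P(y\mid\lambda)|\le\Big(\frac{1+re^K}{1-re^K}\Big)^d\le e^{3dre^K}\le e^k .
$$
In the Poisson model the sum is at most $e^{2dre^K}\le e^k$.

By Cauchy's estimate, the Taylor coefficients of $P(y\mid\lambda)=\sum_la_l(y)\lambda^l$ satisfy $\sum_y|a_l(y)|\le e^kr^{-l}$. The measure $\varepsilon\nu$ has total variation norm at most one, annihilates the terms with $l<k$, and is supported where $\lambda\le re^{-2}$. Therefore
$$
\sum_y\Big|\int P(y\mid e^u)\,\varepsilon\,d\nu(u)\Big|\le e^k\sum_{l\ge k}e^{-2l}\le2e^{-k}. \tag{4}
$$
Summing over clusters, the data distribution under each of $G_\pm$ is within $Me^{-k}\le1/M$ of that under $G_0$. Le Cam's inequality gives $\mathcal R_M\ge c\varepsilon$.

**The parametric term.** Use Lemma A.3 with $k=2$ and $z_0=0$, and take $\varepsilon=cM^{-1/2}$. The chi-squared divergence between $G_+$ and $G_-$ is at most $C\varepsilon^2$. For small $c$, even the two distributions of $(u_1,\dots,u_M)$ are within $1/2$ in total variation. The separation argument is unchanged, so $\mathcal R_M\ge cM^{-1/2}$. This completes the lower bound.

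For Corollary 1, return to the first pair $G_\pm$. Choose as $G_M$ the member whose $R^2_{\rm lat}$ is farther from the value under $G_0$. When $\log d=o(\sqrt L)$, we have $t_M^2=o(L)$, so this distance is at least $M^{-o(1)}$. The statements about intervals and tests follow from the total variation bound. $\blacksquare$

### Proposition 2

**Proof.** Repeat the first construction with $K+1$ in place of $K$ and with $c_l/l^2$ in place of $c_l$. Call the resulting measure $\nu^\flat$. It annihilates $e^{lu}$ for $1\le l\le k$, and by (3) its total mass is $\pm1$. Perturb the bivariate normal law by
$$
\pm\varepsilon\,\nu^\flat(du)\operatorname{sign}(u')\mathbf 1\{|u'|\le1\}\,du' .
$$
This perturbation has total mass zero and moves $\mathrm E\,u'$ by $\varepsilon$ in absolute value. Both laws belong to $\mathcal G_{\rm near}$ for some $\varepsilon\ge e^{-Ct_M^2}$.

The Taylor coefficient $a_0(y)$ does not depend on $u'$, so it is annihilated by the odd factor. The terms of orders $1,\dots,k$ are annihilated by $\nu^\flat$. The remaining terms are bounded as in (4), and Le Cam's inequality applies. $\blacksquare$

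### Lemma A.4 (A localizing polynomial)

Let $t\ge\log L$. There are an integer $k=o(L)$, a number $s_0>0$ with $ks_0\le Ct^6/L$, and a polynomial $Q(v)=\sum_{r=0}^kq_rv^r$ such that
$$
Q(1)=1,\qquad \max_{[0,1]}|Q|\le1,\qquad\sum_r|q_r|\le M^{o(1)},\qquad \max_{[0,e^{-s_0}]}|Q|\le2e^{-t^2/\sigma^2}.
$$
If $t\le L^{1/4}$, we may take $k=\lceil L/\log L\rceil$.

**Proof.** If $t>L^{1/4}$, take $k=1$, $Q(v)=v$ and $s_0=t^2/\sigma^2$.

Otherwise take $k=\lceil L/\log L\rceil$, $\zeta=t^4/(\sigma^4k^2)$ and $s_0=2\zeta$. Then $\zeta\to0$, $e^{-s_0}\le1-\zeta$ and $ks_0\le Ct^5/L$. With $T_k$ the Chebyshev polynomial, put
$$
Q(v)=T_k\Big(\frac{2v}{1-\zeta}-1\Big)\Big/\,T_k\Big(\frac{2}{1-\zeta}-1\Big).
$$
The denominator is at least $(1+2\sqrt\zeta)^k/2\ge e^{k\sqrt\zeta}/2$, which gives the bound on $[0,1-\zeta]$. On $[1-\zeta,1]$, $Q$ increases to one. All its roots are positive, so $\sum_r|q_r|=|Q(-1)|\le10^k=M^{o(1)}$. $\blacksquare$

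### Theorem 2, Upper Bound

**Proof.** Let $d_0=\min\{\min_jn_j,\lfloor e^{2\sigma\sqrt L}\rfloor\}$, so that $d_0=M^{o(1)}$. Define $t$ as $t_M$ with $d_0$ in place of $d$. This changes the minimum in the theorem only by a factor $1+o(1)$. Take $k,s_0,Q$ from Lemma A.4, and put $\chi=2e^{-t^2/\sigma^2}$.

It suffices to estimate $\int u\,dG$ and $\int u^2dG$ with risk
$$
M^{-1/2+o(1)}+\exp\{-(1+o(1))t^2/(2\sigma^2)\}. \tag{5}
$$
Indeed, $v_f$ is estimated through $\hat\beta$ with risk $O(\epsilon_M)$, and $\bar m$ by the sample mean with risk $O(M^{-1/2})$. After truncation to their known compact ranges, each estimand is a Lipschitz function of these quantities.

In each case below we construct a function $\tilde u$ of $u$ satisfying
$$
|\tilde u-u|\le(|u|+2)\big[\chi+\mathbf 1\{|u|>t-C\log t\}\big]. \tag{6}
$$
For $G\in\mathcal G_{\rm tail}$, integrating the tail bound shows that $\int|\tilde u^r-u^r|\,dG$ is bounded by the second term of (5), for $r=1,2$. It then remains to estimate $\int\tilde u^r\,dG$.

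**1. Logistic approximation.** Take $D=1$ if $d_0\le L$, and $D=\lfloor e^{-2K}d_0/(4k)\rfloor$ otherwise. In the first case, $t=2\log L+O(1)$ and $k=\lceil L/\log L\rceil$. In the second, $D\asymp d_0/k$. In both cases,
$$
\mu_0:=s_0/D\le Ct^7e^{-t}.
$$
Define
$$
\ell(\mu)=-\int_\mu^1\frac{1-Q\{(1-s)^D\}}s\,ds=-\sum_{r=1}^kq_r\sum_{l=1}^{rD}\frac{(1-\mu)^l}l .
$$
Since $(1-s)^D\le e^{-s_0}$ for $s\ge\mu_0$,
$$
|\ell(\mu)-\log\mu|\le|\log\mu|\,[\chi+\mathbf 1\{\mu<\mu_0\}].
$$
With $\mu=H(u)$, the function $\tilde u=\ell(\mu)-\ell(1-\mu)$ therefore satisfies (6). Both $\tilde u$ and $\tilde u^2$ are linear combinations of the monomials $\mu^l(1-\mu)^{l'}$ with $l+l'\le2kD$. The absolute values of their coefficients sum to at most $M^{o(1)}$.

**2. Small logistic clusters, $d_0\le L$.** Each monomial is a polynomial in $\xi$ bounded by $C^k=M^{o(1)}$ on $\partial\Omega_{1/2}$. Apply Proposition 1 with $\theta=1/2$ and $\theta'=1/3$, together with Lemma A.2. With probability at least $1-C/M$,
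$$
\Big|\int\tilde u^r\,d(\hat G-G)\Big|\le M^{-1/6+o(1)}.
$$
As $t=O(\log L)$, this is negligible relative to the second term of (5). After truncation, the exceptional event contributes $O(1/M)$.

**3. Large logistic clusters, $d_0>L$.** A rejection step removes the covariates. Given a candidate $b$, scan the first $d_0$ observations of cluster $j$. Independently retain each one with probability $e^{-K-x_{ji}^Tb}$ if $y_{ji}=1$, and with probability $e^{-K}$ if $y_{ji}=0$.

Let $Z_j^{l,l'}(b)$ be the conditional probability, given the data, of the following event: at least $2kD$ observations are retained, the first $l$ retained values are ones, and the next $l'$ are zeros.

Take $b=\beta$ and condition on $u_j$. Each observation is retained with probability at least $e^{-2K}$. Given which observations are retained, their values are independent with odds $e^{u_j}$. Since $2kD\le e^{-2K}d_0/2$, Hoeffding's inequality gives
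$$
\Big|\mathrm EZ_j^{l,l'}(\beta)-\int\mu^l(1-\mu)^{l'}dG\Big|\le e^{-cd_0}.
$$
Coupling the retention indicators gives $|Z_j^{l,l'}(b)-Z_j^{l,l'}(\beta)|\le d_0\|b-\beta\|$.

Replace each monomial by $M^{-1}\sum_jZ_j^{l,l'}(\hat\beta)$. By Lemma A.1, the resulting estimator of $\int\tilde u^r\,dG$ has risk at most
$$
M^{o(1)}\big(M^{-1/2}+d_0\epsilon_M+e^{-cd_0}\big).
$$
The first two terms contribute $M^{-1/2+o(1)}$. If $d_0>L^2$, the last contributes at most $1/M$. If $L<d_0\le L^2$, it contributes at most $M^{-c/2}$, which is negligible because then $t=O(\log L)$.

**4. Poisson responses.** Put $\lambda=e^u$ and $D=e^{-K}d_0/(2k)$. Then $s_0/D\le Ct^6e^{-t}<1$. The function
$$
\tilde u=\int_1^\lambda\frac{1-Q(e^{-Ds})}s\,ds=\sum_{r=1}^kq_r\int_0^{rD}\frac{e^{-v}-e^{-v\lambda}}v\,dv
$$
satisfies (6), by the same bound on $Q$ as in Step 1.

Delete the range $v<1/M$ from the last integrals. This changes $\tilde u$ by at most $M^{-1+o(1)}(1+\lambda)$, and hence changes its first two moments by at most $M^{-1+o(1)}$. The modified function and its square are signed mixtures of $e^{-v\lambda}$ over $0\le v\le e^{-K}d_0$. The mixing measures have total variation norm at most $M^{o(1)}$.

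For $v$ in this range, put
$$
Z_j^v(b)=\prod_{i\le d_0}\big(1-ve^{-x_{ji}^Tb}/d_0\big)^{y_{ji}}\in[0,1].
$$
The Poisson generating function gives $\mathrm EZ_j^v(\beta)=\int e^{-v\lambda}dG$. Also,
$$
|Z_j^v(b)-Z_j^v(\beta)|\le\|b-\beta\|\sum_{i\le d_0}y_{ji}.
$$
By Lemma A.1 and the Cauchy–Schwarz inequality, $M^{-1}\sum_jZ_j^v(\hat\beta)$ has risk $O(d_0\epsilon_M)$, uniformly in $v$. Integrating against the mixing measures gives (5). $\blacksquare$

### Theorem 3

**Proof of the upper bound.** If $\gamma(f)=0$, it is enough that the risk is bounded. Otherwise $f$ is bounded. For $\theta'<\theta<\gamma(f)$, Proposition 1 and Lemma A.2 give
$$
\mathrm E\Big|\int f\,d(\hat G-G)\Big|\le M^{-\theta'/2+o(1)}.
$$
Let $\theta'$ increase to $\gamma(f)$.

**Proof of the lower bound.** It suffices to treat $\mathcal G_{\rm near}$ with $\beta$ fixed. Since $f$ is nonconstant, there is a bounded $h$ with $\int h\,dG_0=0$ and $\int fh\,dG_0\ne0$. The laws $(1\pm cM^{-1/2}h)G_0$ give $\mathcal R_M\ge cM^{-1/2}$, which settles the case $\gamma(f)=1$.

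For the other cases, suppose that $\mathcal R_M\le M^{-g/2}$ for all large $M$, where $0<g<1$. We show that $\gamma(f)\ge g$. Regard functions of $u$ as functions of $\xi$, and fix $0<\theta<1$.

**1. Duality.** Let $\mathcal A$ be the space of bounded holomorphic functions on $\Omega_\theta$ that are real on $[-1,1]$, with supremum norm $\|\cdot\|_\theta$. On real $L^1(G_0)$, define the seminorm
$$
N_\epsilon(\varphi)=\inf_{r\in\mathcal A}\{\|\varphi-r\|_{L^1(G_0)}+\epsilon\|r\|_\theta\}.
$$
The Hahn–Banach theorem gives a linear functional dominated by $N_\epsilon$ and equal to $N_\epsilon(f)$ at $f$. Since $N_\epsilon\le\|\cdot\|_{L^1(G_0)}$, it is represented by a function $h$ with $|h|\le1$. Thus
$$
\int fh\,dG_0=N_\epsilon(f),\qquad\Big|\int rh\,dG_0\Big|\le\epsilon\|r\|_\theta\quad(r\in\mathcal A).
$$
Taking $r=1$ gives $|\int h\,dG_0|\le\epsilon$. Put $h_0=h-\int h\,dG_0$ and $G_\pm=(1\pm\delta h_0/2)G_0$. These laws belong to $\mathcal G_{\rm near}$, and their estimands differ by at least $\delta N_\epsilon(f)-C\epsilon$.

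**2. Testing.** By (1), every conditional cluster probability is a rational function of $\xi$ with poles only in $E$. Because $d$ is bounded, these functions belong to $\mathcal A$ with uniformly bounded norms. The marginal cluster probabilities under $G_+$ and $G_-$ therefore differ by at most $C\epsilon$. They are also bounded below by $c$.

The squared Hellinger distance is thus at most $C\epsilon^2$ per cluster. For $\epsilon=c_0M^{-1/2}$ with $c_0$ small, Le Cam's inequality gives
$$
N_\epsilon(f)\le C(\mathcal R_M+\epsilon)\le C\epsilon^g .
$$
Taking $M=4^l$, we obtain functions $r_l\in\mathcal A$ with
$$
\|f-r_l\|_{L^1(G_0)}\le C2^{-lg},\qquad\|r_l\|_\theta\le C2^{l(1-g)}.
$$

**3. A uniform bound on the interval.** Put $\varphi_l=r_{l+1}-r_l$. By Bernstein's theorem, there is a polynomial $P$ of degree at most $k=\lceil Cl\rceil$ within $2^{-l}$ of $\varphi_l$ on $[-1,1]$. In particular, $\|P\|_{L^1(G_0)}\le C2^{-lg}$.

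By Markov's inequality, $|P|\ge\frac12\max_{[-1,1]}|P|$ on a subinterval of length $1/(2k^2)$. The middle half of this subinterval corresponds to a $u$-interval of length at least $ck^{-2}$ contained in $|u|\le\log(16k^2)$. Its $G_0$-probability is at least $\exp(-C\log^2k)=2^{-o(l)}$. Hence
$$
\max_{[-1,1]}|\varphi_l|\le2^{-lg+o(l)}.
$$

**4. Continuation.** Apply the maximum principle to $\log|\varphi_l|$ on $\Omega_\theta\setminus[-1,1]$. The harmonic measure of the outer boundary is $\omega/\theta$. Combining Step 3 with $\|\varphi_l\|_\theta\le C2^{l(1-g)}$ gives
$$
|\varphi_l(z)|\le2^{-l\{g-\omega(z)/\theta\}+o(l)},
$$
uniformly on $\Omega_\theta$. Thus $r_l$ converges locally uniformly on $\Omega_{g\theta}$ to a holomorphic function. The limit equals $f$ almost everywhere on $(-1,1)$, and hence everywhere there by continuity. So $\gamma(f)\ge g\theta$. Letting $\theta$ increase to one completes the lower bound.

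Finally, every neighbourhood of $[-1,1]$ contains $\Omega_\theta$ for small $\theta$. Therefore $\gamma(f)>0$ is equivalent to analyticity on the closed interval. $\blacksquare$

## References

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *Journal of the Royal Statistical Society B, 32*, 283–301.

Beyhum, J., Dhaene, G., Pakel, C., & Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Davezies, L., D'Haultfœuille, X., & Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

de Villemereuil, P., Schielzeth, H., Nakagawa, S., & Morrissey, M. (2016). General methods for evolutionary quantitative genetic inference from generalized mixed models. *Genetics, 204*, 1281–1294.

Donoho, D. L., & Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics, 19*, 633–667.

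Escanciano, J. C. (2020). Irregular identification of structural models with nonparametric unobserved heterogeneity. arXiv:2005.08611.

Heagerty, P. J., & Kurland, B. F. (2001). Misspecified maximum likelihood estimates and generalised linear mixed models. *Biometrika, 88*, 973–985.

Ignatiadis, N., & Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *Journal of the American Statistical Association, 117*, 1149–1166.

Lee, J., & Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields, 113*, 221–253.

Litière, S., Alonso, A., & Molenberghs, G. (2008). The impact of a misspecified random-effects distribution on the estimation and the performance of inferential procedures in generalized linear mixed models. *Statistics in Medicine, 27*, 3125–3144.

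McCulloch, C. E., & Neuhaus, J. M. (2011). Misspecifying the shape of a random effects distribution: Why getting it wrong may not matter. *Statistical Science, 26*, 388–402.

Nakagawa, S., Johnson, P. C. D., & Schielzeth, H. (2017). The coefficient of determination $R^2$ and intra-class correlation coefficient from generalized linear mixed-effects models revisited and expanded. *Journal of the Royal Society Interface, 14*, 20170213.

Nakagawa, S., & Schielzeth, H. (2013). A general and simple method for obtaining $R^2$ from generalized linear mixed-effects models. *Methods in Ecology and Evolution, 4*, 133–142.

Neuhaus, J. M., Hauck, W. W., & Kalbfleisch, J. D. (1992). The effects of mixture distribution misspecification when fitting mixed-effects logistic models. *Biometrika, 79*, 755–762.

Polyanskiy, Y., & Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

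Qin, H., Mizuno, A., Morrison, K., White, A. K., & Nakagawa, S. (2026). A geometric perspective for marginal $R^2$: Estimation and inference in generalized linear mixed models. arXiv:2611.14830.

Tian, K., Kong, W., & Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems, 30*.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics, 60*, 901–915.

van der Vaart, A. W. (1991). On differentiable functionals. *Annals of Statistics, 19*, 178–204.

Vinayak, R. K., Kong, W., Valiant, G., & Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proceedings of the 36th International Conference on Machine Learning*.

Wu, Y., & Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory, 62*, 3702–3720.
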